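\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\sgn}{{\rm sgn}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bo}{\bar{\omega}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}

\begin{document}
\title[The limit variance of rank statistics]{Positivity and Finiteness of the Limit Variance of Rank Statistics for Linear Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rank tests for time series are standardized by an estimate of
\[
\sigma_F^2=\Var(F(X_1))+2\sum_{k=2}^\infty \Cov(F(X_1),F(X_k)),
\]
where $F$ is the continuous marginal distribution function. We ask when $0<\sigma_F<\infty$ holds for a linear process. A new covariance inequality gives a condition for finiteness which needs neither mixing nor a density, and which is necessary if the coefficients are non-negative and the variance is finite. Under this condition, $\sigma_F$ is positive whenever the ordinary limit variance is, unless the innovations take only two values. For two-valued innovations, $\sigma_F$ can vanish on an open set of invertible ARMA(1,1) models, and we determine the exceptional models exactly. We also bound the efficiency of the Hodges--Lehmann estimator from below, uniformly over all non-negative filters and innovation laws, and prove consistency of a subsampling estimator of $\sigma_F$.
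\end{abstract}

\maketitle

\section{Introduction and Main Results}

Consider a stationary sequence $(X_k)$ with continuous marginal distribution function $F$, and put $U_k=F(X_k)$. Inference based on averages involves the first of the limit variances
\begin{equation}\label{eq:var}
\sigma^2=\sum_{k\in\Z}\Cov(X_0,X_k),\qquad \sigma_F^2=\sum_{k\in\Z}\Cov(U_0,U_k),
\end{equation}
and inference of Wilcoxon type involves the second. For instance, \citet{DF} show that the normalized two-sample Hodges--Lehmann estimator has asymptotic standard deviation $\sigma_F/H'(0)$. Here $H(x)=P(X_1-\tilde X_1\le x)$, and a tilde marks an independent copy.

\citet{DFSVW} estimate $\sigma$ and $\sigma_F$ from non-overlapping blocks of length $l=l_n$. With $\hat F_n$ the empirical distribution function, their estimator of $\sigma_F$ is
\[
\hat D_n=\frac{\sqrt{\pi/2}}{[n/l]\sqrt l}\sum_{i=1}^{[n/l]}\Bigg|\sum_{j=(i-1)l+1}^{il}\hat F_n(X_j)-\frac ln\sum_{j=1}^n\hat F_n(X_j)\Bigg|.
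\]
They prove its $L_2$-consistency for functionals of strongly mixing processes, assuming among other things that $F$ is Lipschitz, that the approximation coefficients are $O(m^{-12})$ and that $l=o(\sqrt n)$. They also simulate it in Gaussian ARMA(1,1) models.

Dividing a test statistic by $\hat D_n$ presupposes that $0<\sigma_F<\infty$. We ask when this is true for a linear process
\begin{equation}\label{eq:lin}
X_k=\sum_{j\in\Z}c_j\,\eps_{k-j}
\end{equation}
with i.i.d.\ innovations. For $\sigma$ the question is easy: if the $c_j$ are absolutely summable, then $\sigma^2=A^2\,\Var(\eps_0)$ with $A=\sum_jc_j$. There is no such formula for $\sigma_F$, since $F$ itself depends on the coefficients and on the innovation law.

The Gaussian case is accessible through the arcsine formula; see \citet{GR}. For general innovations, limit theorems for functions of linear processes are given by \citet{HH} under smoothness assumptions, and by \citet{DMV} in terms of a modulus of continuity. \citet{DS} treat the Mann--Whitney statistic and estimate its variance under $\alpha$-dependence. A vanishing limit variance is classically related to telescoping sums \citep{Kac,Liv}, and \citet{Jan} uses this to rule out degeneracy for functions of finitely many i.i.d.\ variables. We know of no earlier study of the equation $\sigma_F=0$ for non-Gaussian linear processes.

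Throughout, $(X_k)$ is given by (\ref{eq:lin}) and $F$ is continuous. Continuity is automatic if $\eps_0$ is non-degenerate and infinitely many $c_j$ are non-zero. We assume that $E|\eps_0|^p<\infty$ and $\sum|c_j|^p<\infty$ for some $0<p\le2$, with $E\eps_0=0$ if $p>1$, so that all subseries of (\ref{eq:lin}) converge in $L_p$. ARMA processes are taken to be causal, with $c_0=1$. Define
\[
\omega(x)=P(|X_1-\tilde X_1|\le x)=2H(x)-1,\qquad
\Delta_r=\sum_{j\in\Z}\big\|\omega(|c_j(\eps_0-\eps_1)|)\big\|_r .
\]
Every ARMA process satisfies $\Delta_2<\infty$, by Lemma~\ref{lem:arma}. If $X_1$ has a square integrable density $f$, then $H'(0)=\int f^2$ and $\omega(x)\le2H'(0)x$, so that $\sum|c_j|^{p/2}<\infty$ suffices.

\begin{theorem}\label{th:finite}
{\rm (a)} If $\Delta_2<\infty$, then the series for $\sigma_F^2$ converges absolutely, $\sigma_F\le60\,\Delta_2$, and $\sum|c_j|<\infty$.

{\rm (b)} If all $c_j\ge0$, then $\sigma_F\ge\Delta_1/13$. If also $E\eps_0^2<\infty$, then the conditions $\sigma_F<\infty$, $\Delta_2<\infty$ and $\sum_j\omega(c_j)<\infty$ are equivalent.

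{\rm (c)} If $E\eps_0^2<\infty$, $\sum|c_j|<\infty$ and $X_1$ has a square integrable density, then
\[
\sigma_F\le10\,H'(0)\sqrt{\Var(\eps_0)}\,\sum_{j\in\Z}|c_j|.
\]
\end{theorem}

The condition $\Delta_2<\infty$ has the same form as that of \citet{DMV}, but the largest increment of $F$ is replaced by the mean increment $\omega(x)=E(F(X_1+x)-F(X_1-x))$. This is what allows a converse.

For non-negative coefficients, part (c) says that the efficiency $H'(0)^2\sigma^2/\sigma_F^2$ of the Hodges--Lehmann estimator relative to the mean is bounded below by an absolute constant. For independent data this is the theorem of \citet{HL}, with the sharp constant $108/125$. Our constants are not meant to be sharp. The inequality of \citet{New} gives $\sigma_F\le\|f\|_\infty\,\sigma$, from which no uniform bound follows, since $\|f\|_\infty/\int f^2$ is unbounded.

We now turn to positivity, for coefficients of arbitrary sign.

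\begin{theorem}\label{th:pos}
Suppose that $\Delta_2<\infty$. Then $\sigma_F>0$ in each of the following cases.
\begin{itemize}
\item[(a)] $A\neq0$, and the support of $\eps_0$ has at least three points.
\item[(b)] $c_j=0$ for $j<0$, and $\eps_0$ has a square integrable density.
\item[(c)] $(X_k)$ is an ARMA process, and $\eps_0$ is unbounded.
\end{itemize}
\end{theorem}

Cases (b) and (c) allow $A=0$. Thus overdifferencing, which makes $\sigma$ vanish, leaves $\sigma_F$ positive. The two-valued innovations excluded in (a) do produce exceptions.

\begin{theorem}\label{th:arma}
Let $X_k-\varphi X_{k-1}=\eps_k+\vartheta\eps_{k-1}$, where $|\varphi|<1$ and $\vartheta\ne-1$. Then $\sigma_F=0$ if and only if $\eps_0$ takes two values, each with probability $1/2$, and
\begin{equation}\label{eq:region}
0<\varphi\le\tfrac12,\qquad -1<\vartheta<-\varphi .
\end{equation}
\end{theorem}

The models in (\ref{eq:region}) are invertible, have $\sigma>0$, and include processes whose autocorrelations are all arbitrarily small. We have not classified the exceptions with two-valued innovations beyond ARMA(1,1), and for $A=0$ we have only the sufficient conditions (b) and (c).

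Finally, the condition of Theorem~\ref{th:finite} is all that is needed for estimation.

\begin{theorem}\label{th:est}
Suppose that $\Delta_2<\infty$. Then $n^{-1/2}\sum_{k=1}^n(U_k-\frac12)$ converges in distribution to $N(0,\sigma_F^2)$. If $l_n\to\infty$ and $l_n=o(\sqrt n)$, then $\hat D_n\to\sigma_F$ in $L_2$.
\end{theorem}

For non-negative coefficients and square integrable innovations, $\hat D_n$ is therefore consistent with these block lengths whenever its target is finite.

\section{Examples}

For some ARMA(1,1) models $\sigma_F$ can be computed exactly. Let $P(\eps_0=\pm1)=\frac12$, $0<|\varphi|\le\frac12$ and $0<|\varphi+\vartheta|\le1-|\varphi|$. The coefficients $c_0=1$ and $c_j=(\varphi+\vartheta)\varphi^{j-1}$, $j\ge1$, then satisfy $|c_j|\ge\sum_{i>j}|c_i|$ for all $j\geq 0$. Hence $X_k$ is non-decreasing in the lexicographic order of the signs $\sgn(c_j)\eps_{k-j}$, $j\geq0$. These signs are the binary digits of a uniform random variable, and $F$ is continuous, so almost surely
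\begin{equation}\label{eq:digits}
U_k=\frac12+\sum_{j=0}^\infty\frac{\sgn(c_j)}{2^{j+2}}\,\eps_{k-j},
\qquad\text{and thus}\qquad
\sigma_F=\Bigg|\sum_{j=0}^\infty\frac{\sgn(c_j)}{2^{j+2}}\Bigg|.
\end{equation}
Table~\ref{tab} lists some values.

\begin{table}[htb]
\centering
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$\varphi$ & $0.5$ & $0.1$ & $-0.1$ & $-0.1$ & $0.1$ & $0.5$\\ \hline
$\vartheta$ & $0$ & $0$ & $0.2$ & $0$ & $-0.2$ & $-0.8$\\ \hline
$\sigma$ & $2$ & $10/9$ & $12/11$ & $10/11$ & $8/9$ & $2/5$\\ \hline
$\sigma_F$ & $1/2$ & $1/2$ & $1/3$ & $1/6$ & $0$ & $0$\\ \hline
\end{tabular}
\caption{Exact limit standard deviations of ARMA(1,1) processes driven by fair random signs. Independent data have $\sigma_F=1/\sqrt{12}$.}
\label{tab}
\end{table}

\paragraph{The Wilcoxon statistic} In the region (\ref{eq:region}), formula (\ref{eq:digits}) gives
\[
U_k-\tfrac12=V_k-V_{k-1},\qquad V_k=\sum_{j\ge0}2^{-j-2}\eps_{k-j}\in[-\tfrac12,\tfrac12],
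\]
so the partial sums of $U_k-\frac12$ are bounded by $1$. It also gives $U_{k-1}\equiv2U_k+\frac12\pmod1$, so for each integer $m\ne0$ the variables $e^{2\pi imU_k}$, $k\in\Z$, are orthonormal. Writing $\{x\}$ for the fractional part, we have almost surely
\[
W_n=\sum_{1\le s\le n_1<t\le n}\big(1_{\{X_s<X_t\}}-\tfrac12\big)
=\sum_{s,t}(U_t-U_s)-\sum_{s,t}\big(\{U_t-U_s\}-\tfrac12\big).
\]
The first sum is at most $n$ in modulus. To the second we apply Lemma~\ref{lem:et} with $M=n$. Each exponential sum factorizes, so its expected modulus is at most $n$. Hence $E|W_n|=O(n\log n)$, whereas the usual order is $n^{3/2}$.

\paragraph{Smooth examples} In the last column of Table~\ref{tab}, $X_k$ is uniform on $[-1.6,-0.4]\cup[0.4,1.6]$. This process meets all the assumptions of \citet{DFSVW}, and their two estimators converge to $0.4$ and $0$.

Now add independent $N(0,\eta^2)$ noise to its innovations. Then $\sigma_F>0$ by Theorem~\ref{th:pos}. The noise does not increase $\int f^2$, so inequality (\ref{eq:cov2}) below permits us to let $\eta\to0$ term by term in (\ref{eq:var}). Thus $\sigma_F\to0$ while $\sigma\to0.4$, and even for smooth innovations and a fixed filter, $\sigma_F$ has no positive lower bound.

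\section{Proofs}

We begin with a covariance inequality, on which all four theorems depend. Put $\bo(x)=\sup_{\lambda\ge1}\omega(\lambda x)/\lambda$. By Lemma~\ref{lem:conc}, $\omega\le\bo\le4\omega$. The function $\bo$ is non-decreasing and $\bo(x)/x$ is non-increasing. Hence $\bo$ is subadditive and continuous, and
\begin{equation}\label{eq:scale}
\min(1,\lambda)\,\bo(x)\le\bo(\lambda x)\le\max(1,\lambda)\,\bo(x),\qquad \lambda,x\ge0.
\end{equation}
Let $\delta_j=\|\bo(|c_j(\eps_0-\eps_1)|)\|_2$, so that $\sum\delta_j\le4\Delta_2$. By (\ref{eq:scale}),
\begin{equation}\label{eq:delta}
\delta_j\ge\kappa\,\bo(|c_j|)\ge\kappa\,\bo(1)\min(1,|c_j|),\qquad \kappa=E\min(1,|\eps_0-\eps_1|)>0.
\end{equation}
In particular, $\delta_j=0$ exactly when $c_j=0$. For $S\subset\Z$, let $E_S$ denote conditional expectation given $(\eps_i)_{i\in S}$, and define
\[
X_{t,S}=\sum_{i\in S}c_{t-i}\eps_i,\qquad d_t(S)^2=\sum_{i\in S}\delta_{t-i}^2,\qquad G_{t,S}(w)=EF(w+X_t-X_{t,S}).
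\]
For any random variable $Z$ we write $\omega_Z(x)=P(|Z-\tilde Z|\le x)$.

\begin{lemma}\label{lem:inc}
We have $\|\bo(|X_{t,S}-\tilde X_{t,S}|)\|_2\le\sqrt2\,d_t(S)$, and for $w\in\R$, $x>0$,
\[
0\le G_{t,S}(w+x)-G_{t,S}(w)\le3\sqrt{\bo(x)\big(\bo(x)+2d_t(S)\big)} .
\]
\end{lemma}

\begin{proof}
For the first claim we may take $S$ finite, by bounded convergence. Given the numbers $v_i=|c_{t-i}(\eps_i-\tilde\eps_i)|$, the difference $X_{t,S}-\tilde X_{t,S}$ is a sum of the $v_i$ with independent fair signs, and has second moment $v^2=\sum v_i^2$. By the two halves of (\ref{eq:scale}), the conditional second moment of $\bo(|X_{t,S}-\tilde X_{t,S}|)$ is at most $2\bo(v)^2\le2\sum\bo(v_i)^2$. Taking expectations proves the claim.

Let $\mu$ be a median of $|X_{t,S}-\tilde X_{t,S}|$. The first claim gives $\bo(\mu)\le2d_t(S)$. With $Z=X_t-X_{t,S}$, independence gives
\[
\omega_Z(x)\le2\omega(x+\mu)\le2\big(\bo(x)+2d_t(S)\big).
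\]
The increment of $G_{t,S}$ equals $P(w<\tilde X_t-Z\le w+x)$, which is at most $2\sqrt{\omega(x)\omega_Z(x)}$ by Lemma~\ref{lem:conc}.
\end{proof}

\begin{lemma}\label{lem:proj}
Let $g$ be $1$-Lipschitz on $[0,1]$, and let $R\subset S\subset\Z$ with $d_t(S)<\infty$. Then
\[
\|(E_S-E_{S\setminus R})\,g(U_t)\|_2^2\le22\,d_t(R)^{3/2}d_t(S)^{1/2}.
\]
\end{lemma}

\begin{proof}
Put $V=X_{t,R}$, $W=X_{t,S\setminus R}$ and $\eta=\bo(|V-\tilde V|)$. The left-hand side is the mean conditional variance of $E_Sg(U_t)$ given $(\eps_i)_{i\in S\setminus R}$. As $g$ is $1$-Lipschitz and $F$ is monotone, it is at most $\frac12EY^2$, where
\[
Y=|G_{t,S}(V+W)-G_{t,S}(\tilde V+W)|.
\]
We bound one factor $Y$ pointwise and the other after integrating over $W$. Lemma~\ref{lem:inc} gives $Y\le3\sqrt{\eta(\eta+2d_t(S))}$. Since $G_{t,S}$ is monotone, it also gives
\[
E(Y\mid V,\tilde V)=|G_{t,R}(V)-G_{t,R}(\tilde V)|\le3\sqrt{\eta(\eta+2d_t(R))}.
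\]
By H\"older's inequality,
\[
EY^2\le9\,\|\eta\|_2\,\|\eta+2d_t(R)\|_2^{1/2}\,\|\eta+2d_t(S)\|_2^{1/2}.
\]
Now use $\|\eta\|_2\le\sqrt2\,d_t(R)\le\sqrt2\,d_t(S)$ and $9\sqrt2\,(2+\sqrt2)<44$.
\end{proof}

\begin{proposition}\label{prop:cov}
Suppose that $\Delta_2<\infty$, and let $g$ be $1$-Lipschitz. Let either $Y_t=g(U_t)$, or $Y_t=g(U_t)-E_{[t-m,t+m]}\,g(U_t)$ for a fixed $m$. Then
\[
|\Cov(Y_0,Y_k)|\le200\sum_{j\in\Z}\delta_j\delta_{j+k}.
\]
\end{proposition}

\begin{proof}
The operators $E_S$ commute, so Lemma~\ref{lem:proj} holds for both choices of $Y_t$. Put $a_i=\delta_{-i}$, $b_i=\delta_{k-i}$ and $L=\{i:a_ib_i>0\}$. Given $(\eps_i)_{i\in L}$, the variables $Y_0$ and $Y_k$ are independent. Hence $\Cov(Y_0,Y_k)=\Cov(E_LY_0,E_LY_k)$.

We group the innovations according to their relative effect on $X_0$ and $X_k$. For integers $r\le s$, let
\[
L_r=\{i\in L:16^r\le a_i/b_i<16^{r+1}\},\qquad L_{r,s}=L_r\cup\dots\cup L_s .
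\]
Put $\tau_r=\sum_{q\in\Z}16^{-|r-q|}\sum_{i\in L_q}a_ib_i$. Then $\sum_r\tau_r=\frac{17}{15}\sum_ia_ib_i$, and
\begin{equation}\label{eq:levels}
d_0(L_{r,s})^2\le16^{s+1}\tau_s,\qquad d_k(L_{r,s})^2\le16^{-r}\tau_r .
\end{equation}

Apply Lemma~\ref{lem:hoeff} to the independent groups $(\eps_i)_{i\in L_r}$, $r\in\Z$. Let $P_{r,s}$ be the projection onto the sum of the spaces $\mathcal H_T$ with $\min T=r$ and $\max T=s$. Its range is contained in that of $E_S-E_{S\setminus R}$ for $S=L_{r,s}$ and for both $R=L_r$ and $R=L_s$. We use the first choice for $Y_0$ and the second for $Y_k$. Lemma~\ref{lem:proj} and (\ref{eq:levels}) yield
\begin{align*}
\|P_{r,s}Y_0\|_2^2&\le22\,(16^{r+1}\tau_r)^{3/4}(16^{s+1}\tau_s)^{1/4},\\
\|P_{r,s}Y_k\|_2^2&\le22\,(16^{-s}\tau_s)^{3/4}(16^{-r}\tau_r)^{1/4}.
\end{align*}
Therefore
\[
|\Cov(Y_0,Y_k)|\le\sum_{r\le s}\|P_{r,s}Y_0\|_2\|P_{r,s}Y_k\|_2
\le88\sum_{r\le s}2^{r-s}\sqrt{\tau_r\tau_s}\le176\sum_r\tau_r ,
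\]
and $176\cdot\frac{17}{15}<200$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:finite}]
(a) Proposition~\ref{prop:cov} gives
\[
\sum_k|\Cov(U_0,U_k)|\le200\Big(\sum_j\delta_j\Big)^2\le3200\,\Delta_2^2 .
\]
Summability of $(|c_j|)$ follows from (\ref{eq:delta}).

(b) The $U_k$ are non-decreasing functions of independent variables, so their covariances are non-negative \citep{EPW}. Hence $n^{-1}\Var(\sum_{t=1}^nU_t)\to\sigma_F^2\le\infty$. The functions $h_j(e)=G_{j,\{0\}}(c_je)$ are non-decreasing, and $E(U_t\mid\eps_i)=h_{t-i}(\eps_i)$. By Bessel's inequality, for $n>2m$,
\begin{align*}
\Var\Big(\sum_{t=1}^nU_t\Big)&\ge\sum_{i=m+1}^{n-m}\Var\Big(\sum_{t=1}^nh_{t-i}(\eps_i)\Big)\\
&\ge\frac{n-2m}2\Big(\sum_{|j|\le m}E|h_j(\eps_0)-h_j(\eps_1)|\Big)^2 .
\end{align*}

Fix $j$, let $Z=X_j-c_j\eps_0$ and $T=\tilde Z-Z$, and let $\xi_1,\xi_2,\xi_3$ be further independent copies of $c_j\eps_0$. Since $F$ is continuous, $E|h_j(\eps_0)-h_j(\eps_1)|$ is the probability that $T+\xi_3$ lies in the closed interval with endpoints $\xi_1,\xi_2$. Given the order statistics $x_1\le x_2\le x_3$ of the $\xi_i$, this is the average of the probabilities that $T$ lies in
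\[
[x_2-x_1,x_3-x_1],\qquad[x_1-x_2,x_3-x_2],\qquad[x_1-x_3,x_2-x_3].
\]
As $T$ is symmetric, we may reflect the first and third intervals, after which the three cover $[x_1-x_3,x_3-x_1]$. Since $\omega\le3\omega_Z$ by Lemma~\ref{lem:conc},
\[
E|h_j(\eps_0)-h_j(\eps_1)|\ge\tfrac13E\,\omega_Z(|\xi_1-\xi_2|)\ge\tfrac19E\,\omega(|\xi_1-\xi_2|).
\]
Letting $n$ and then $m$ tend to infinity, we get $\sigma_F\ge\Delta_1/(9\sqrt2)$.

If $E\eps_0^2<\infty$, then by (\ref{eq:scale}) the $j$-th terms of $\Delta_1$ and $\Delta_2$ both lie between two constant multiples of $\omega(c_j)$. This gives the equivalence.

(c) Put $I=\int f^2$, and let $s$ be the standard deviation of $X_{t,S}$ and $Z=X_t-X_{t,S}$. Chebyshev's inequality gives $\omega_Z(x)\le2\omega(x+2s)\le4I(x+2s)$. By the Cauchy--Schwarz inequality,
\begin{align*}
G_{t,S}(w+x)-G_{t,S}(w)&=\int f(y)\,P(w<y-Z\le w+x)\,dy\\
&\le\sqrt{I\,E(x-|Z-\tilde Z|)_+}\ \le\ 2\sqrt{Ix\,(Ix+2Is)} .
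\end{align*}
Thus both claims of Lemma~\ref{lem:inc} hold with $\bo(x)$ replaced by $Ix$, $\delta_j$ by $I|c_j|\sqrt{\Var(\eps_0)}$, and the factor $3$ by $2$. The proofs of Lemma~\ref{lem:proj} and Proposition~\ref{prop:cov} then apply with their constants multiplied by $4/9$, and give
\begin{equation}\label{eq:cov2}
|\Cov(U_0,U_k)|\le100\,I^2\,\Var(\eps_0)\sum_j|c_jc_{j+k}| .
\end{equation}
Summation over $k$ completes the proof.
\end{proof}

The next proposition turns $\sigma_F=0$ into an identity for deterministic inputs. The idea of testing such an identity on constant or periodic sequences is taken from \citet{Liv} and \citet{Jan}. Let $\Lambda$ be the support of $\eps_0$. For a finite interval $K\subset\Z$ and $\mathbf e=(e_i)\in\R^K$, put
\[
u_{t,K}(\mathbf e)=G_{t,K}\Big(\sum_{i\in K}c_{t-i}e_i\Big)-\frac12 .
\]
This is a continuous version of $E(U_t-\frac12\mid\eps_i=e_i,\ i\in K)$.

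\begin{proposition}\label{prop:window}
Suppose that $\Delta_2<\infty$. For every $M$ there is a constant $C_M$, not depending on $t$ or $K$, such that
\begin{equation}\label{eq:ubound}
|u_{t,K}(\mathbf e)|\le C_M\sum_{i\in K}\delta_{t-i}\qquad\text{if }\max_i|e_i|\le M.
\end{equation}
If $\sigma_F=0$, then $\sum_{t\in\Z}u_{t,K}(\mathbf e)=0$ for all $K$ and all $\mathbf e\in\Lambda^K$.
\end{proposition}

\begin{proof}
Since $EG_{t,K}(X_{t,K})=\frac12$, Lemma~\ref{lem:inc} and subadditivity give
\[
|u_{t,K}(\mathbf e)|\le3\sum_{i\in K}\Big(E\,\bo(|c_{t-i}(e_i-\eps_0)|)+\delta_{t-i}\Big).
\]
We may assume that $M\ge1$ and $P(|\eps_1|\le M)\ge\frac12$. On this event, $|e_i-\eps_0|\le|\eps_1-\eps_0|+2M$. Hence $E\,\bo(|c_j(e_i-\eps_0)|)\le2\delta_j+2M\bo(|c_j|)$, and (\ref{eq:ubound}) follows from (\ref{eq:delta}). In particular, $\Phi_K=\sum_tu_{t,K}$ converges locally uniformly and is continuous.

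By stationarity it is enough to treat $K=\{1,\dots,N\}$. Write $\eps_K=(\eps_i)_{i\in K}$. Bessel's inequality for the disjoint windows $K+mN$ gives
\[
\Var\Big(\sum_{t=1}^{qN}U_t\Big)\ge\sum_{m=0}^{q-1}E\Big(\sum_{t=1-mN}^{(q-m)N}u_{t,K}(\eps_K)\Big)^2 .
\]
Divide by $q$ and let $q\to\infty$. Fatou's lemma yields $N\sigma_F^2\ge E\,\Phi_K(\eps_K)^2$. If $\sigma_F=0$, the continuous function $\Phi_K$ therefore vanishes on the support $\Lambda^K$ of $\eps_K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pos}]
Assume that $\sigma_F=0$.

(a) Fix $e\in\Lambda$, and take $K=\{1,\dots,N\}$ and $\mathbf e=(e,\dots,e)$. By (\ref{eq:ubound}),
\[
\sum_{t\notin K}|u_{t,K}(\mathbf e)|\le C\sum_j\min(|j|,N)\,\delta_j=o(N).
\]
For $t\in K$ the terms $u_{t,K}(\mathbf e)$ are bounded, and they tend to $F(Ae)-\frac12$ as $\min(t,N-t)\to\infty$. Dividing the identity of Proposition~\ref{prop:window} by $N$, we obtain
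\begin{equation}\label{eq:median}
F(Ae)=\tfrac12\qquad\text{for all }e\in\Lambda .
\end{equation}
On the other hand, for every bounded sequence $(e_j)$ in $\Lambda$,
\begin{equation}\label{eq:supp}
\textstyle\sum_jc_je_j\ \text{ belongs to the support of }X_0 .
\end{equation}
Indeed, finitely many innovations are close to their prescribed values with positive probability, and the rest of the series is independent of them and small in probability.

Suppose that $A\ne0$ and that $\Lambda$ contains points $e<e'<e''$. By (\ref{eq:median}), $F$ is constant between $Ae$ and $Ae''$, and hence near $Ae'$. This contradicts (\ref{eq:supp}).

(b) By (a) we may assume that $A=0$. Then at least two coefficients are non-zero, so $X_0$ has a bounded continuous density $f$. Let $X_t(e)=X_t+c_t(e-\eps_0)$. For $e,e'\in\Lambda$, the series
\[
Y=\sum_t\big(F(X_t(e'))-F(X_t(e))\big)
\]
converges uniformly. Proposition~\ref{prop:window} gives $E_{[-m,m]}Y=0$ for every $m$, so $Y=0$ almost surely. As $\Lambda$ has no isolated points, we can divide by $e'-e$ and let $e'\to e$ along a sequence in $\Lambda$. This gives $\sum_tc_tf(X_t(e))=0$ almost surely for each $e\in\Lambda$. By Fubini's theorem, $\sum_tc_tf(X_t)=0$ almost surely.

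By Lemma~\ref{lem:hoeff}, the sequence $(f(X_t))$ has a spectral density $s$, and so
\[
\int_{-\pi}^{\pi}\Big|\sum_{t\ge0}c_te^{it\lambda}\Big|^2s(\lambda)\,d\lambda=0 .
\]
The boundary values of a non-zero bounded analytic function on the disc are non-zero almost everywhere. Hence $s=0$, and $f(X_0)$ is almost surely equal to a constant $\gamma$. Then $f(f-\gamma)=0$ almost everywhere on $\R$. Being continuous, $f$ is constant on $\R$, which is impossible for a density.

(c) Let $K=\{0,\dots,N\}$, and let $\mathbf e,\mathbf e'\in\Lambda^K$ differ only at the index $0$, where they take fixed values $e,e'$. The differences $w_t=u_{t,K}(\mathbf e')-u_{t,K}(\mathbf e)$ sum to zero and vanish for $t<0$. If the filter is infinite, Lemma~\ref{lem:arma} shows that $\sum_{t>N}|w_t|$ is small for large $N$, uniformly in $e_1,\dots,e_N$. If it is finite, this sum is zero for large $N$.

Each $G_{t,K}$ has limits at $\pm\infty$, and $c_0=1$. Choosing $e_1,\dots,e_N$ successively of large modulus, we can thus make $w_1,\dots,w_N$ as small as we like. It follows that $w_0=G_{0,\{0\}}(e')-G_{0,\{0\}}(e)=0$. So $G_{0,\{0\}}$ is constant on $\Lambda$, equal to its mean $\frac12$. But $\Lambda$ is unbounded, and the limits of $G_{0,\{0\}}$ are $0$ and $1$.
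\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:arma}]
An increasing affine transformation of the innovations does not change $(U_k)$. In the region (\ref{eq:region}) we have $c_j<0$ for all $j\ge1$, so sufficiency follows from (\ref{eq:digits}).

Conversely, let $\sigma_F=0$. Put $\beta=\varphi+\vartheta$, so that $c_j=\beta\varphi^{j-1}$ for $j\ge1$ and
\[
A=1+\frac{\beta}{1-\varphi}=\frac{1+\vartheta}{1-\varphi}\ne0 .
\]
By Theorem~\ref{th:pos}(a) we may assume that $\Lambda=\{-1,1\}$. Continuity of $F$ then forces $\beta\varphi\ne0$.

By (\ref{eq:median}), the support of $X_0$ misses the open interval between $-A$ and $A$. By (\ref{eq:supp}), it contains every $A-2c_j$. Hence all sufficiently small $c_j$, $j\geq1$, have the sign opposite to that of $A$. This means that $\varphi>0$ and $\beta A<0$. Since $\beta>0$ would imply $A>0$, we get $\beta<0<A$, that is, $-1<\vartheta<-\varphi$.

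Now $\sum_{j\ge1}|c_j|=1-A$. Therefore $X_0\in[A,2-A]$ if $\eps_0=1$, and $X_0\in[A-2,-A]$ otherwise. So (\ref{eq:median}) gives $P(\eps_0=1)=\frac12$.

It remains to show that $\varphi\le\frac12$. Apply Proposition~\ref{prop:window} with $K=[-m,m]$ to the constant sequence $1$ and to the same sequence with $e_0=-1$. Subtract the two identities and let $m\to\infty$. Since $F$ is H\"older continuous, dominated convergence gives $\sum_{j\ge0}(F(A-2c_j)-F(A))=0$. The term with $j=0$ equals $-\frac12$, and thus
\begin{equation}\label{eq:flip}
\sum_{j=1}^\infty P\big(A\le X_0<A+2|c_j|\big)=\frac12 .
\end{equation}
If $\eps_0=1$, then $X_0=A+\sum_{i\ge1}|c_i|(1-\eps_{-i})$. As $|c_i|$ is decreasing, the $j$-th event in (\ref{eq:flip}) is contained in $\{\eps_0=\dots=\eps_{-j}=1\}$, which has probability $2^{-j-1}$. These bounds add up to $\frac12$, so each of them is attained. For $j=1$ this says that $\sum_{i\ge2}|c_i|(1-\eps_{-i})<2|c_1|$ almost surely. Hence $\sum_{i\ge2}|c_i|\le|c_1|$, which is $\varphi\le\frac12$.
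\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:est}]
The first step follows the approximation scheme of \citet{DFSVW}. Write $U_t-\frac12=\xi_t+\eta_t$ with $\xi_t=E_{[t-m,t+m]}U_t-\frac12$, and let $\rho_m^2=\sum_k|\Cov(\eta_0,\eta_k)|$. By Proposition~\ref{prop:cov} and dominated convergence, $\rho_m\to0$. Moreover, $\|\sum_{t=1}^n\eta_t\|_2\le\rho_m\sqrt n$ for all $n$. The sequence $(\xi_t)$ is bounded and $2m$-dependent, so it satisfies the central limit theorem, with a limit standard deviation $\sigma(m)$ for which $|\sigma(m)-\sigma_F|\le\rho_m$. This proves the first assertion.

For a sequence $y=(y_t)$ put
\[
D(y)=\frac{\sqrt{\pi/2}}{[n/l]\sqrt l}\sum_{i=1}^{[n/l]}\Bigg|\sum_{t=(i-1)l+1}^{il}y_t\Bigg| .
\]
For $l>2m$, the normalized absolute block sums of $(\xi_t)$ are $1$-dependent and bounded in $L_2$, and their mean tends to $\sigma(m)\sqrt{2/\pi}$. Hence $D(\xi)\to\sigma(m)$ in $L_2$. Since $D$ is a seminorm and $\|D(\eta)\|_2\le\sqrt{\pi/2}\,\rho_m$, we get $D(U-\frac12)\to\sigma_F$ in $L_2$.

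Next, there are almost surely no ties. Indeed, for $s\ne t$ the coefficients of $X_s-X_t$ are not all zero. If $(c_j)$ has infinite support, then infinitely many of them are non-zero, because $c_j\to0$. If $(c_j)$ has finite support, then $\eps_0$ has no atoms. In both cases Lemma~\ref{lem:levy} applies.

Thus $\hat D_n=D(y)$ with $y_t=\hat F_n(X_t)-\frac1{2n}-\frac12$. Let $\hat G_n$ be the empirical distribution function of $U_1,\dots,U_n$, and let $U_{(i)}$ be their order statistics. By the Cauchy--Schwarz inequality and the computing formula for the Cram\'er--von Mises statistic,
\[
|\hat D_n-D(U-\tfrac12)|^2\le\frac{Cl}{n}\sum_{i=1}^n\Big(U_{(i)}-\frac{2i-1}{2n}\Big)^2\le Cl\int_0^1(\hat G_n(u)-u)^2du .
\]
Parseval's identity and Proposition~\ref{prop:cov}, with $g(u)=\cos(\pi ju)/(\pi j)$, give
\begin{align*}
E\int_0^1(\hat G_n(u)-u)^2du&=2\sum_{j=1}^\infty E\Big(\frac1n\sum_{t=1}^n\frac{\cos(\pi jU_t)}{\pi j}\Big)^2\\
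&\le C\sum_{j=1}^\infty\min\Big(\frac1n,\frac1{j^2}\Big)=O(n^{-1/2}).
\end{align*}
Since $l=o(\sqrt n)$, the theorem follows.
\end{proof}

\section{Auxiliary results}

We collect here the standard facts used above, with proofs for the first two. For a sharp comparison of $\omega_Y(\lambda x)$ with $\omega_Y(x)$, see \citet{AY}.

\begin{lemma}\label{lem:conc}
Let $Y,Z$ be independent, $w\in\R$, $x>0$, and let $m\ge1$ be an integer. Then
\[
P(w\le Y-Z\le w+mx)\le(m+1)\sqrt{\omega_Y(x)\,\omega_Z(x)} .
\]
In particular, $\omega_Y(\lambda x)\le4\lambda\,\omega_Y(x)$ for $\lambda\ge1$, and $\omega_{Y+Z}(x)\le3\,\omega_Z(x)$.
\end{lemma}

\begin{proof}
Let $p_i$ and $q_i$ be the probabilities that $Y$ and $Z+w$, respectively, lie in $[ix,(i+1)x)$. The probability in question is at most $\sum_iq_i(p_i+\dots+p_{i+m})$, while $\sum p_i^2\le\omega_Y(x)$ and $\sum q_i^2\le\omega_Z(x)$. For the two consequences, apply the result to $Y-\tilde Y$ with $m=\lceil2\lambda\rceil$, and to $Z-\tilde Z$ with $m=2$, conditionally on $Y-\tilde Y$.
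\end{proof}

\begin{lemma}\label{lem:arma}
For an ARMA process, $\Delta_2<\infty$. If infinitely many $c_j$ are non-zero, then $F$ is H\"older continuous.
\end{lemma}

\begin{proof}
Only infinite filters need attention. For large $j$ the $c_j$ decay geometrically and obey a linear recursion, which can also be solved backwards. Hence there is $\alpha>0$ such that, for all small $x$, some $|c_j|$ lies in $(\alpha x,x]$. Choose $0<a<b$ with $q=P(a\le|\eps_0-\eps_1|\le b)>0$. For a sufficiently small $\rho$ with $b\rho/(1-\rho)\le a\alpha/2$, pick distinct indices $j_1,j_2,\dots$ such that $\alpha\rho^m<|c_{j_m}|\le\rho^m$.

Generate each of $\eps_{-j_1},\dots,\eps_{-j_n}$ by drawing two independent copies and selecting one with a fair coin. Let $N$ be the number of pairs whose distance lies in $[a,b]$. Given everything except the coins of these $N$ pairs, $X_0$ takes $2^N$ equally likely values, any two of which are at least $a\alpha\rho^n/2$ apart. Any shorter interval therefore has probability at most $E2^{-N}=(1-q/2)^n$. This proves H\"older continuity. Consequently $\omega(x)\le Cx^\gamma$ for some $0<\gamma\le p/2$, and $\Delta_2\le C'\sum|c_j|^\gamma<\infty$.
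\end{proof}

\begin{lemma}\label{lem:hoeff}{\rm (Hoeffding decomposition; see \citealp{ES})}
Let $(\zeta_r)_{r\in\Z}$ be independent random elements. The space of their square integrable functions is an orthogonal sum of spaces $\mathcal H_T$, indexed by the finite sets $T\subset\Z$, such that conditional expectation given $(\zeta_r)_{r\in M}$ is the projection onto $\bigoplus_{T\subset M}\mathcal H_T$. If the $\zeta_r$ are identically distributed, the shift maps $\mathcal H_T$ onto $\mathcal H_{T+1}$. It then acts on the centered functions as a bilateral shift, so every square integrable sequence of the form $\Psi((\zeta_{t+r})_{r\in\Z})$, $t\in\Z$, has a spectral density.
\end{lemma}

\begin{lemma}\label{lem:levy}{\rm \citep{Levy}}
A convergent series of independent random variables $\xi_j$ has a continuous distribution if and only if $\prod_j\sup_xP(\xi_j=x)=0$.
\end{lemma}

\begin{lemma}\label{lem:et}{\rm (Koksma and Erd\H os--Tur\'an; see \citealp[Chapter 2]{KN})}
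There is an absolute constant $C$ such that, for all real $x_1,\dots,x_N$ and all integers $M\ge1$,
\[
\Big|\sum_{j=1}^N\big(\{x_j\}-\tfrac12\big)\Big|\le C\Bigg(\frac NM+\sum_{m=1}^M\frac1m\Big|\sum_{j=1}^Ne^{2\pi imx_j}\Big|\Bigg).
\]
\end{lemma}

\end{document}
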